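# When Unrelated Classes Erase General Features: An Asymptotic Analysis of Fully Trained Two-Layer Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layer of a classifier is routinely used to cluster classes it has never seen. One-step analyses suggest that this works when the new classes resemble the training classes, and that unrelated training classes hardly matter. We determine what happens at the optimum of training. For two-layer ReLU networks with weight decay and polynomially many Gaussian classes, we characterize all global minimizers by an explicit concave program, for both the squared loss and the softmax loss. Under softmax, a domain that is strong enough to be learned clusters its unseen classes, whatever the other domains are. Under the squared loss, the norm that a domain attracts jumps by powers of the dimension. An arbitrarily small fixed fraction of classes with zero train-unseen similarity can then drive recall@1 from one to chance. Similarity is not sufficient either: as weight decay decreases, recall@1 on related classes can alternate between one and chance infinitely often. We locate these transitions exactly.

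## 1. Introduction

In open-set clustering, a classifier is trained on one set of classes, its head is discarded, and its features are used to retrieve examples of other classes. Yoo et al. (2025) analyzed this procedure for a two-layer network after one gradient step on a squared loss. They concluded that clustering is governed by *train-unseen similarity* and that unrelated training classes have a negligible effect. They named the multi-class softmax case as an open direction.

Fully trained networks show an effect that this picture does not explain. Kornblith et al. (2021) trained ResNet-50 to almost equal ImageNet accuracy with softmax (77.0%) and with a reweighted squared loss (77.2%). Nearest-neighbor accuracy on Stanford Cars was 28.9% for the first network and 9.1% for the second. We therefore ask:

> Which features does a **fully trained** nonlinear classifier keep, and **under which conditions do they cluster unseen classes**?

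We study global minimizers of the regularized training loss, with both layers trained. The input space is a sum of attribute blocks, and each class constrains each block to a given extent (Section 2). For both losses, we show that the first layer is described by a concave program that does not depend on the dimension (Section 3). We then convert this description into limits for recall@1 (Section 4).

The two losses reward a domain differently. The squared loss pays a bounded amount for each function of the input that the network fits, and there are about $d^k$ functions of degree $k$. A domain for which one more degree is worth fitting attracts polynomially more norm, and its neurons drown out all the others. The softmax loss can improve by at most $\log K$ per example when there are $K$ classes, so the learned domains receive comparable norms.

Our contributions are as follows.

- We solve for the limiting features of fully trained two-layer ReLU classifiers under both losses (Theorems 3.2 and 3.4).
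- We derive conditions for unseen classes to cluster:
  - Under softmax, unrelated classes are harmless. Under the squared loss, a domain clusters exactly when no other domain is fitted to a higher degree (Theorem 4.5).
  - Within one domain, the squared loss repeatedly loses a weaker attribute. A cube law decides whether the attribute keeps returning (Theorem 4.7).

### 1.1. Related Works

**Open-Set Clustering and Transfer.** Our question and the use of recall@1 come from Yoo et al. (2025). Their theory uses one-vs-one heads and one step, so our results limit how far it extrapolates and do not contradict it. Their image experiments follow the softmax method of Zhai & Wu (2019), and their findings on unrelated classes are consistent with our softmax theorem. Galanti et al. (2022) bound transfer error by the observed collapse of the training features, but do not determine the features. Xue et al. (2023) prove that weak features can be suppressed in contrastive learning with linear embeddings.

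**Neural Collapse.** When features are free variables, the squared and softmax losses have the same optimal geometry (Zhou et al., 2022). Such models assign no features to unseen inputs, which is where the losses differ here.

**Feature Learning in Two-Layer Networks.** Precise results are known for one or a few steps (Ba et al., 2022; Dandi et al., 2023; Moniri et al., 2024), for subspace recovery from many tasks (Collins et al., 2024), and for minimizers with quadratic activation (Erba et al., 2025). We know of no earlier limit for recall@1 of fully trained ReLU classifiers.

We use several existing ideas. Wide networks with weight decay solve a convex multi-task problem (Argyriou et al., 2008; Bach, 2017; Heiss et al., 2022). Eliminating a squared-loss head gives a discriminant criterion (Webb & Lowe, 1990), and our same-class operator is the analogue of the positive-pair operator of HaoChen et al. (2021). Degree-by-degree asymptotics, including block inputs, were developed for *fixed* kernels by Ghorbani et al. (2020; 2021). Here the kernel is learned, and it changes abruptly at each new degree.

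## 2. Problem Statement

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Limits are taken as $d\to\infty$. Constants $C,c>0$ may depend on all parameters that are held fixed. For a multi-index $\alpha$, we write $|\alpha|=\sum_b\alpha_b$, $\alpha!=\prod_b\alpha_b!$ and $p^\alpha=\prod_bp_b^{\alpha_b}$. The probability simplex in $\mathbb R^L$ is $\Delta$, with vertices $e_b$.

**Training Data.** Let $\mathbb R^d=V_1\oplus\dots\oplus V_L$ be an orthogonal sum with $\dim V_b=d_b=\gamma_bd+O(1)$, where $L$ and $\gamma_b>0$ are fixed. A class consists of a *type* $\rho\in[0,1)^L$ and an independent center $z\sim\mathcal N(0,I_d)$. Its examples are
$$x_b=\sqrt{\rho_b}\,z_b+\sqrt{1-\rho_b}\,\xi_b,\qquad \xi\sim\mathcal N(0,I_d).$$
Thus $\rho_b$ is the correlation in block $b$ between two examples of one class, and $x$ is marginally standard Gaussian. We draw $K$ independent classes, with types from a fixed, finitely supported law $P$. From class $i$ we draw $m$ examples $x_{il}$.

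**Unseen Data.** Unseen classes have any fixed nonzero type $\tau\in[0,1)^L$, with support $S=\{b:\tau_b>0\}$. The mean squared inner product between the mean of a training class of type $\rho$ and an unseen class mean is $\sum_bd_b\rho_b\tau_b$. We call the training class *unrelated* when this is zero.

**Network Structure.** The features are $F(x)=\sigma(W^\top x)$, with $\sigma(t)=\max(t,0)$ and $W=(w_1,\dots,w_N)$. The logits are $h_i(x)=a_i^\top F(x)+o_i$.

**Optimization Problem.** Fix $\lambda>0$ and put $\eta=\lambda^2$. With $\Omega=\|W\|_F^2+\sum_i\|a_i\|^2$, we minimize one of
$$\mathcal L_{\rm sq}=\frac1{Km}\sum_{i,l}\sum_{j=1}^K\big(h_j(x_{il})-\mathbf 1_{j=i}\big)^2+\frac{\lambda}{\sqrt K}\,\Omega,$$
$$\mathcal L_{\rm soft}=-\frac1{Km}\sum_{i,l}\log\frac{e^{h_i(x_{il})}}{\sum_je^{h_j(x_{il})}}+\frac{\lambda}{2\sqrt K}\,\Omega$$
over all parameters. With these scalings, both losses begin to learn at the same value of $\lambda$.

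Nearest neighbors do not depend on the scale of $W$. We therefore divide the minimizing $W$ by $(\lambda/\sqrt K)^{1/2}$ for the squared loss and by $K^{1/4}$ for softmax. After this rescaling, define
$$\nu=\sum_{j:\,w_j\ne0}\|w_j\|^2\,\delta_{w_j/\|w_j\|},\qquad A=WW^\top,\qquad |\nu|=\operatorname{tr}A.$$
The *profile* of a unit vector $w$ is $p(w)=(\|w_b\|^2)_b\in\Delta$, where $w_b$ is its component in $V_b$. We write $p_\#\nu$ for the image of $\nu$ on $\Delta$.

**Activation Kernel.** For standard Gaussians with correlation $t$, the covariance of their ReLUs is (Cho & Saul, 2009)
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t-1}{2\pi}=\sum_{j\ge1}c_jt^j .$$
Since $\kappa'(t)=\frac14+\frac{\arcsin t}{2\pi}$, we have $c_1=\frac14$, $c_j=0$ for odd $j\ge3$, and $\sum_jjc_j=\frac12$. Along even $j$, the sequence $jc_j$ decreases strictly and $c_j\sim Cj^{-5/2}$. We write $\kappa_k(t)=\sum_{j\ge k}c_jt^j$.

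## 3. Feature Decomposition

This section describes how the first layer of a global minimizer is divided among the blocks. Expectations over $\rho$ refer to $P$. Distances between measures are bounded-Lipschitz distances.

**Squared Loss.** Define the thresholds
$$\eta_k=\max_b\mathbb E\,\kappa_k(\rho_b),$$
which decrease to zero. Fix $k$ with $\eta_{k+1}<\eta<\eta_k$. Necessarily $k\in\{1,2,4,6,\dots\}$. Put
$$t_\alpha=\mathbb E\rho^\alpha,\qquad n_\alpha=\gamma^\alpha/\alpha!,\qquad c_\alpha=c_{|\alpha|}\,|\alpha|!/\alpha!.$$

**Definition 3.1** (Squared-Loss Program). For a finite measure $\omega$ on $\Delta$, let $u_\alpha(\omega)=\frac{c_\alpha}{n_\alpha}\int p^\alpha d\omega$ and
$$\mathcal J(\omega)=\sum_{|\alpha|=k}n_\alpha t_\alpha\frac{u_\alpha(\omega)}{1+u_\alpha(\omega)}+\int\big(\mathbb E\,\kappa_{k+1}(\rho\cdot p)-\eta\big)\,d\omega(p).$$

By convexity in $p$, the integrand is at most $\eta_{k+1}-\eta<0$, so a maximizer $\omega^*$ exists. The maximum $\mathcal J^*$ is positive, because the derivative at zero toward some $\delta_{e_b}$ equals $\eta_k-\eta$. By strict concavity, $u^*_\alpha=u_\alpha(\omega^*)$ is the same for all maximizers whenever $t_\alpha>0$. Hence the *marginal gain*
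$$g(p)=\sum_{|\alpha|=k}\frac{c_\alpha t_\alpha\,p^\alpha}{(1+u_\alpha^*)^2}+\mathbb E\,\kappa_{k+1}(\rho\cdot p)$$
is well defined. The optimality conditions are
$$g\le\eta\ \text{ on }\Delta,\qquad g=\eta\quad\omega^*\text{-a.e.}\tag{1}$$
The function $g$ is a power series with nonnegative coefficients and no constant term. Therefore
$$g(p)\le\eta\sum_bp_b\qquad\text{whenever }p\ge0\text{ and }\sum_bp_b\le1.\tag{2}$$

**Theorem 3.2** (Squared-Loss Features). *Let $\eta_{k+1}<\eta<\eta_k$, $N\ge d^{k+1}$, $K\ge d^{k+3}$ and $m\ge d$. With probability $1-o(1)$, every global minimizer of $\mathcal L_{\rm sq}$ satisfies:*

*(a) $|\nu|=\Theta(d^k)$, and $d^{-k}p_\#\nu$ is within $o(1)$ of the set of maximizers of $\mathcal J$;*

*(b) $\int\big(\eta-g(p(w))\big)\,d\nu(w)=O(d^{k-3/4})$;*

*(c) $\|A\|=O(d^{k-3/4})$.*

The proof is in Appendix C. By (c), no single direction carries a constant share of the norm.

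**Softmax Loss.** Here the scale of the norm does not depend on $\lambda$.

**Definition 3.3** (Softmax Program). Let $\zeta_\rho(\omega)=\int\kappa(\rho\cdot p)\,d\omega$, and
$$\mathcal G(\omega)=\mathbb E\,\Psi\big(\zeta_\rho(\omega)\big)-\frac\lambda2|\omega|,\qquad
\Psi(\zeta)=\begin{cases}\zeta/(2\lambda),&\zeta\le\lambda,\\ 1-\lambda/(2\zeta),&\zeta>\lambda.\end{cases}$$

The function $\Psi$ is bounded, concave and continuously differentiable. So maximizers exist, and each satisfies
$$\mathbb E\big[\Psi'(\zeta_\rho)\,\kappa(\rho\cdot p)\big]\le\lambda/2\ \text{ on }\Delta,\quad\text{with equality on its support.}\tag{3}$$

**Theorem 3.4** (Softmax Features). *Suppose $\eta\ne\mathbb E\kappa(\rho_b)$ for every $b$. Let $N,m\ge d$, $K\ge d^2$ and $\log K=o(d)$. With probability $1-o(1)$, for every global minimizer of $\mathcal L_{\rm soft}$, the measure $p_\#\nu/\log K$ is within $o(1)$ of the set of maximizers of $\mathcal G$, and $\|A\|=o(\log K)$.*

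The proof is in Appendix D.

## 4. Feature Analysis

The proofs for this section are in Appendix E. Limits hold in probability over the training set, uniformly over global minimizers.

### 4.1. Clustering Risk Analysis

**Definition 4.1** (Recall@1). Let $x,x'$ come from one unseen class, and let $y_1,\dots,y_M$ come from $M$ further independent unseen classes. Then
$$\operatorname{Rec}_M=\mathbb P\Big(\|F(x)-F(x')\|<\min_{i\le M}\|F(x)-F(y_i)\|\ \Big|\ W\Big).$$
The chance level is $1/(M+1)$. Unless stated otherwise, $M$ is fixed.

**Proposition 4.2** (Two Statistics Control Recall). *For any $W\neq0$, let*
$$\theta=\frac1{|\nu|}\int\sum_{b\in S}p_b(w)\,d\nu,\qquad\varepsilon=\frac{\|A\|}{|\nu|}.$$

*(a) $\operatorname{Rec}_M\ge1-CMe^{-c\theta^2/\varepsilon}$.*

*(b) If $\theta+\varepsilon=o(d^{-1/2})$, then $\operatorname{Rec}_M\to1/(M+1)$.*

For the squared loss, call block $b$ *kept* if $\int p_b\,d\omega^*>0$. This does not depend on the choice of $\omega^*$. If $\mathbb E\rho_b>0$, it means $u^*_{ke_b}>0$, and if $\mathbb E\rho_b=0$, it is excluded by (1) and (2). Call a set $S$ of blocks *suppressed* if $\eta-g(p)\ge c\sum_{b\in S}p_b$ on $\Delta$ for some $c>0$.

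**Theorem 4.3** (Clustering of Unseen Classes).

*(a) In the setting of Theorem 3.2, if $S$ contains a kept block, then $\operatorname{Rec}_M\to1$ whenever $\log M=o(d^{3/4})$. If $S$ is suppressed, then $\operatorname{Rec}_M\to1/(M+1)$ for fixed $M$.*

*(b) In the setting of Theorem 3.4, suppose some training type $\rho$ supported in $S$ has $P(\rho)\max_b\kappa(\rho_b)>\eta$. Then $\operatorname{Rec}_M\to1$, whatever the other types are.*

*Note 4.4* (Comparison with Initialization). An isotropic random layer of width $N\ge d$ has $\theta=\Theta(1)$ and $\varepsilon=O(1/d)$, so its recall tends to one. Suppression therefore makes trained features worse than untrained ones.

It can also make them better. Suppose $S$ contains a kept block, and multiply a suppressed block outside $S$ by $d^{0.3}$ in all test inputs. By Theorem 3.2(b), the trained features move by $o(|\nu|^{1/2})$ in $L^2$, so their recall still tends to one. For the random layer, absorbing the factor into $W$ gives $\theta=O(d^{-0.6})$ and $\varepsilon=O(1/d)$, so its recall falls to chance.

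### 4.2. Unrelated Class Analysis

Suppose each block is a *domain*. With probability $s_b$, a training class has type $r_be_b$, where $r_b\in[0,1)$. Classes from different domains are unrelated. Define the *degree* of domain $b$ by
$$k_b=\max\{j\ge1:\ s_b\,\kappa_j(r_b)>\eta\},$$
with $k_b=0$ if there is no such $j$. Let $k=\max_bk_b$. We exclude the countably many values $\eta=s_b\kappa_j(r_b)$. We take $N\ge d^{k+1}$, $K\ge d^{k+3}$, $m\ge d$ and $\log K=o(d)$, so both losses can be compared on the same data and architecture.

**Theorem 4.5** (Unrelated Classes). *Let $S=\{b\}$ with $k_b\ge1$. Under the softmax loss, $\operatorname{Rec}_M\to1$. Under the squared loss,*
$$\operatorname{Rec}_M\to\begin{cases}1,&k_b=k,\\ 1/(M+1),&k_b<k.\end{cases}$$

**Corollary 4.6** (Erasure). *Use the squared loss, and let $S=\{1\}$ and $r_1>0$. If all training classes come from domain 1, then $\operatorname{Rec}_M\to1$ for every admissible $\eta<\kappa(r_1)$. If any fraction $s_2\in(0,1)$ comes instead from a domain with $r_2>r_1$, then $\operatorname{Rec}_M\to1/(M+1)$ for all sufficiently small admissible $\eta$.*

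The degrees do not involve the dimension shares $\gamma_b$. The harmful domain can therefore occupy an arbitrarily small fixed fraction of both the classes and the coordinates.

### 4.3. Weak Attribute Analysis

Now let $L=2$, and let every training class have type $(r_1,r_2)$ with $1>r_1>r_2>0$. Let $S=\{2\}$. Every training class is then related to the unseen classes. Here $\eta_k=\kappa_k(r_1)$. Define
$$\delta_k=\inf_{0<q\le1}\frac{\kappa_k(r_1)-\kappa_k\big(r_1-q(r_1-r_2)\big)}{1-(1-q)^k}.$$

**Theorem 4.7** (Repeated Collapse and the Cube Law). *In the setting of Theorem 3.2, we have $\delta_k>0$ and*
$$\operatorname{Rec}_M\to\begin{cases}1/(M+1),&\eta>\eta_k-\delta_k,\\ 1,&\eta<\eta_k-\delta_k.\end{cases}$$

*(a) If $r_2\ge r_1^3$, both cases occur in $(\eta_{k+1},\eta_k)$ for every even $k$. The limiting recall alternates between chance and one infinitely often as $\eta\downarrow0$.*

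*(b) If $r_2<r_1^3$, only the first case occurs for all sufficiently large $k$.*

Each time a new degree becomes worth fitting, it is first worth fitting in the strongest block alone. The norm then grows by a power of $d$, and the weaker block no longer affects nearest neighbors.

## 5. Worked Example

The following values evaluate Theorem 4.5 and are not training runs. Take two equally coherent domains, $r_1=r_2=\frac12$, with shares $s_1=0.4$ and $s_2=0.6$. We have $\kappa_1(\frac12)\approx0.1453$, $\kappa_2(\frac12)\approx0.0203$ and $\kappa_4(\frac12)\approx0.00045$. The table gives the limiting recall on unseen classes of domain 1.

| $\eta=\lambda^2$ | $(k_1,k_2)$ | Squared loss | Softmax |
|---|---|---|---|
| 0.02 | (1, 1) | 1 | 1 |
| 0.01 | (1, 2) | chance | 1 |
| 0.005 | (2, 2) | 1 | 1 |
| 0.0002 | (2, 4) | chance | 1 |

If domain 2 is replaced by the same number of pure-noise classes ($r_2=0$), every recall in the table equals one. The failure is thus caused by learning the unrelated classes, and dilution of the related ones does not explain it.

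## 6. Conclusion

We characterized the features of globally optimal two-layer ReLU classifiers with many classes and obtained limits for recall@1 on new distributions. In this model, the principle that unrelated classes are harmless holds for the softmax loss and fails for the squared loss. Under the squared loss, a domain clusters only if it matches the highest degree fitted anywhere in the training set. Train-unseen similarity alone cannot detect this condition.

## A. Limitations and Future Work

We describe global minimizers and do not prove that gradient descent finds them. The data are block Gaussian, $\lambda$ is fixed as $d\to\infty$, and the exponents in the size conditions are not optimized. Recall uses Euclidean distance on the raw features.

For a general law $P$, Theorem 4.3(a) leaves open the boundary case in which $S$ has no kept block and is not suppressed. In Sections 4.2 and 4.3, this can occur only at the stated thresholds.

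Softmax protects domains but need not protect weak attributes. In the model of Section 4.3, the maximizers of $\mathcal G$ are supported on $e_1$.

## B. Additional Notations and Preliminaries

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mathcal N(0,I_d))$. For a unit vector $w$, let $\varphi_w(x)=\sigma(w\cdot x)-(2\pi)^{-1/2}\in\mathcal H$. Let $\mathcal H_\alpha$ be spanned by the Hermite products of total degree $\alpha_b$ in each block $b$. For fixed $\alpha$,
$$\dim\mathcal H_\alpha=n_\alpha d^{|\alpha|}+O(d^{|\alpha|-1}).$$
By the Hermite addition formula, the projection of $\varphi_w$ on $\mathcal H_\alpha$ is a multiple of $\prod_b\mathrm{He}_{\alpha_b}(w_b\cdot x/\|w_b\|)$. Its squared norm is $c_\alpha p(w)^\alpha$.

Define $T$ by $\langle f,Tf'\rangle=\mathbb E f(x)f'(x')$, where $x,x'$ come from the same random training class. By Mehler's formula, $T$ acts as $t_\alpha$ on $\mathcal H_\alpha$. In particular, $0\preceq T\preceq I$.

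We use the Gaussian Poincaré and concentration inequalities in the following form. A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$. They apply because $F$ is $\|A\|^{1/2}$-Lipschitz.

**Lemma B.1.** *Let $Z_1,\dots,Z_K$ be i.i.d. random functions of two unit vectors in $\mathbb R^d$. Suppose their values have sub-exponential norm $O(1)$ and their Lipschitz constants have mean $O(d^2)$. If $K\ge d^2$, then with probability $1-o(1)$,*
$$\sup\Big|\frac1K\sum_iZ_i-\mathbb EZ_1\Big|\le\epsilon_K:=C\sqrt{d\log K/K}.$$

*Proof.* A $K^{-3}$-net of pairs has $e^{O(d\log K)}$ points. Bernstein's inequality (Vershynin, 2018) and a union bound give the estimate on the net. By Markov's inequality, the average Lipschitz constant is at most $K^2$ with probability $1-o(1)$. Passing from the net to all pairs then costs $O(1/K)$. ∎

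The lemma applies to averages within a class of $\varphi_w$ and of $\varphi_w\varphi_{w'}$, and to products of two class averages of $\varphi$. It still applies after multiplication by the indicator of a type, or by bounded Lipschitz functions of one-dimensional projections of $z$ and $\xi$.

## C. Proof of Theorem 3.2

Let $\hat\Sigma$ be the sample covariance of the rescaled features, and let $\hat B$ be the sample covariance of their $K$ class averages. Minimizing over each $(a_i,o_i)$ is a ridge regression. It gives $\mathcal L_{\rm sq}=\text{const}-\hat J(\nu)/K$, where
$$\hat J(\nu)=\operatorname{tr}\big(\hat B(I+\hat\Sigma)^{-1}\big)-\eta|\nu|.$$
Let $\Phi:\mathbb R^N\to\mathcal H$ have the centered features as its columns. The population versions of $\hat\Sigma$ and $\hat B$ are $\Sigma=\Phi^*\Phi$ and $B=\Phi^*T\Phi$. Substituting them gives
$$J(\nu)=\operatorname{tr}\big(TQ(I+Q)^{-1}\big)-\eta|\nu|,\qquad Q=\Phi\Phi^*=\int\varphi_w\otimes\varphi_w\,d\nu .$$
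This formula defines $J$ for every finite measure on the sphere.

For any bounded self-adjoint $R$, expanding the right side verifies
$$Q(I+Q)^{-1}=(I-R)^2+RQR-E^*(I+Q)^{-1}E,\qquad E=I-(I+Q)R.\tag{4}$$
Dropping the last term gives
$$J(\nu)\le\operatorname{tr}\big(T(I-R)^2\big)+\int\big(\langle R\varphi_w,TR\varphi_w\rangle-\eta\big)\,d\nu.\tag{5}$$

**Lemma C.1** (Upper Bounds). *Uniformly over $\nu$,*
$$J(\nu)\le Cd^k-(\eta-\eta_{k+1})|\nu|,\tag{6}$$
$$J(\nu)\le d^k\mathcal J(d^{-k}p_\#\nu)+Cd^{k-1},\tag{7}$$
$$J(\nu)\le d^k\mathcal J^*+Cd^{k-1}-c\int(\eta-g(p(w)))\,d\nu-c\|A\|.\tag{8}$$

*Proof.* Given numbers $u_\alpha\ge0$, let $R$ equal $0$ in degrees below $k$, $(1+u_\alpha)^{-1}$ on $\mathcal H_\alpha$ for $|\alpha|=k$, and $1$ in degrees above $k$. Then (5) reads
$$J(\nu)\le Cd^{k-1}+d^k\sum_{|\alpha|=k}\frac{n_\alpha t_\alpha u_\alpha^2}{(1+u_\alpha)^2}+\int\Big(\sum_{|\alpha|=k}\frac{c_\alpha t_\alpha p^\alpha}{(1+u_\alpha)^2}+\mathbb E\kappa_{k+1}(\rho\cdot p)-\eta\Big)d\nu .$$
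Choosing $u_\alpha=u_\alpha(d^{-k}p_\#\nu)$ gives (7). The bound (6) follows from (7) and Definition 3.1.

For (8), choose $u=u^*$. Integrating the equality in (1) shows that
$$\mathcal J^*=\sum_{|\alpha|=k}n_\alpha t_\alpha\,(u_\alpha^*)^2/(1+u^*_\alpha)^2.$$
Fix a unit vector $v\in V_b$. Within each $\mathcal H_\alpha$ of degree $k$, keep $R$ on the functions that do not depend on $v\cdot x$, and set $R=0$ on their orthogonal complement. This changes $R$ on $O(d^{k-1})$ dimensions.

The part of $\varphi_w$ in $\mathcal H_\alpha$ that does not depend on $v\cdot x$ has squared norm $c_\alpha\tilde p^\alpha$, where $\tilde p=p-(w\cdot v)^2e_b$. Thus (5) gives
$$J(\nu)\le d^k\mathcal J^*+Cd^{k-1}-\int\big(\eta-g(p)+e(w)\big)d\nu,\qquad e(w)=\sum_{|\alpha|=k}\frac{c_\alpha t_\alpha(p^\alpha-\tilde p^\alpha)}{(1+u^*_\alpha)^2}.$$
Each summand is nonnegative, so $e(w)\ge c\,\mathbb E[(\rho\cdot p)^k-(\rho\cdot\tilde p)^k]$. For $0\le t\le s\le1$ and $j\ge k$, we have $s^j-t^j\le\frac jk(s^k-t^k)$. Since $\sum_jjc_j<\infty$, it follows that $g(p)-g(\tilde p)\le Ce(w)$. By (2),
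$$\eta\,(w\cdot v)^2\le\eta-g(\tilde p)\le\eta-g(p)+Ce(w).$$
Hence $\int(\eta-g+e)\,d\nu$ is at least both $\int(\eta-g)\,d\nu$ and $c\,v^\top Av$. Since $A\succeq0$, some unit vector $v$ in some block has $v^\top Av\ge\|A\|/L$. This proves (8). ∎

**Lemma C.2** (Lower Bound). *If $N\ge d^{k+1}$, some network of width $N$ has $|\nu|=d^k|\omega^*|$ and $J(\nu)\ge d^k\mathcal J^*-Cd^{k-3/4}$.*

*Proof.* Let $\nu^\circ$ be the mixture, with weights $d^k\omega^*(dp)$, of the laws of $(\sqrt{p_b}\,\vartheta_b)_b$. Here the $\vartheta_b$ are independent and uniform on the unit spheres of the blocks. The operator $Q^\circ$ of $\nu^\circ$ commutes with $\prod_bO(d_b)$.

Let $\mathcal Y_\alpha\subset\mathcal H_\alpha$ be the tensor product of the spaces of homogeneous harmonic polynomials of degree $\alpha_b$ on $V_b$. These are irreducible, pairwise inequivalent representations. Their isotypic components $\mathcal E_\alpha\subset\mathcal H$ are mutually orthogonal and invariant under $Q^\circ$. Every nonzero eigenvalue of $Q^\circ$ on $\mathcal E_\alpha$ has multiplicity at least $\dim\mathcal Y_\alpha$.

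**Most of the trace lies in the spaces $\mathcal Y_\alpha$.** On $\mathbb R^n$, take a Gaussian-orthonormal basis $f_1,\dots,f_D$ of the homogeneous harmonic polynomials of degree $j$. Here $D\ge\binom{n+j-2}{j}\ge(n-1)^j/j!$. For a unit vector $\vartheta$, integration by parts gives $\mathbb E[f_i(x)\mathrm{He}_j(\vartheta\cdot x)]=j!f_i(\vartheta)$.

The fraction of the squared norm of $\mathrm{He}_j(\vartheta\cdot x)$ in their span is therefore $j!\sum_if_i(\vartheta)^2$. This does not depend on $\vartheta$. Averaging over the sphere shows that it equals
$$\frac{j!\,D}{\mathbb E\|x\|^{2j}}\ge\prod_{i=0}^{j-1}\frac{n-1}{n+2i}\ge1-\frac{j^2}{n}.$$
Let $q_\alpha$ be the trace of $Q^\circ$ compressed to $\mathcal Y_\alpha$. Let $\bar q_\alpha=d^kc_\alpha\int p^\alpha d\omega^*\ge q_\alpha$ be its trace compressed to $\mathcal H_\alpha$. Then
$$\sum_\alpha(\bar q_\alpha-q_\alpha)\le Cd^k\sum_jc_j\min(1,j^2/d)\le Cd^{k-3/4}.\tag{9}$$

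**Eigenvalue bounds.** By (9) and orthogonality, the trace of $Q^\circ$ on $\mathcal E_\alpha$ is at most $\bar q_\alpha+Cd^{k-3/4}$. If $|\alpha|=k$, then $\dim\mathcal Y_\alpha=n_\alpha d^k(1+O(1/d))$, and so
$$\|Q^\circ|_{\mathcal E_\alpha}\|\le u^*_\alpha+Cd^{-3/4}.$$
If $|\alpha|>k$, then $\dim\mathcal Y_\alpha\ge cd^{k+1}$, because this dimension is increasing in each $\alpha_b$. In that case $\|Q^\circ|_{\mathcal E_\alpha}\|\le C/d$.

The operator $T$ dominates $\sum_\alpha t_\alpha\Pi_\alpha$, where $\Pi_\alpha$ projects on $\mathcal Y_\alpha$. Using (9) again,
$$J(\nu^\circ)\ge\sum_{|\alpha|\ge k}\frac{t_\alpha q_\alpha}{1+\|Q^\circ|_{\mathcal E_\alpha}\|}-\eta|\nu^\circ|\ge d^k\mathcal J^*-Cd^{k-3/4}.$$

**Finite width.** Draw $N$ independent directions from $\nu^\circ/|\nu^\circ|$, and give each mass $|\nu^\circ|/N$. The resulting $Q$ has mean $Q^\circ$. Apply (4) with $R=(I+Q^\circ)^{-1}$, for which $E=(Q^\circ-Q)R$. Taking expectations,
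$$\mathbb EJ(\nu)\ge J(\nu^\circ)-\mathbb E\|Q-Q^\circ\|_{\rm HS}^2\ge J(\nu^\circ)-|\nu^\circ|^2/N\ge J(\nu^\circ)-Cd^{k-1}.\qquad∎$$

**Lemma C.3** (Finite Samples). *Fix $C_0$. With probability $1-o(1)$, every network with $|\nu|\le C_0d^k$ satisfies $|\hat J(\nu)-J(\nu)|\le Cd^{k-3/4}$.*

*Proof.* The covariance of a class average is $B_m=B+(\Sigma-B)/m$, and $0\preceq B_m\preceq\Sigma$. By Lemma B.1, entry $(i,j)$ of both $\hat\Sigma-\Sigma$ and $\hat B-B_m$ is at most $C\epsilon_K\|w_i\|\|w_j\|$ in absolute value. Their traces and Frobenius norms are thus $O(\epsilon_K|\nu|)$. We make three replacements.

First, $\|I-(I+\hat\Sigma)^{-1}\|_F^2\le\operatorname{tr}\hat\Sigma\le|\nu|$. So replacing $\hat B$ by $B_m$ costs at most $C\epsilon_K(|\nu|+|\nu|^{3/2})$.

Second, $\|(I+\Sigma)^{-1}B_m\|_F\le\|B_m^{1/2}\|_F\le|\nu|^{1/2}$. By the resolvent identity, replacing $\hat\Sigma$ by $\Sigma$ costs at most $C\epsilon_K|\nu|^{3/2}$.

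Third, replacing $B_m$ by $B$ costs at most $|\nu|/m$.

For $K\ge d^{k+3}$ and $m\ge d$, the total is $O(d^{k-1}\sqrt{\log d})$. ∎

*Proof of Theorem 3.2.* By (6), we may choose $C_0>|\omega^*|$ such that $J\le-d^k$ whenever $|\nu|=C_0d^k$. On the event of Lemma C.3, $\hat J<0$ for all such networks. The map $t\mapsto\hat J(t\nu)$ is concave, as one sees by diagonalizing $\hat\Sigma$, and it vanishes at zero. Hence $\hat J<0$ for all networks of larger mass.

Every maximizer of $\hat J$ therefore has $|\nu|\le C_0d^k$. Lemmas C.2 and C.3 give
$$J(\nu)\ge d^k\mathcal J^*-Cd^{k-3/4}.$$
Parts (b) and (c) now follow from (8). Since $J(\nu)\le\operatorname{tr}Q\le|\nu|$ and $\mathcal J^*>0$, we have $|\nu|=\Theta(d^k)$. By (7), $\mathcal J(d^{-k}p_\#\nu)\to\mathcal J^*$. Measures of bounded mass on $\Delta$ form a compact set on which $\mathcal J$ is continuous, which proves (a). ∎

## D. Proof of Theorem 3.4

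Put $\ell=\log K$ and multiply the heads by $K^{1/4}$ to match the rescaling of $W$. Minimizing $\mathcal L_{\rm soft}$ is then the same as maximizing
$$G=\frac1{Km}\sum_{i,l}\Big[h_i(x_{il})-\log\frac1K\sum_je^{h_j(x_{il})}\Big]-\frac\lambda2\Big(|\nu|+\frac1K\sum_i\|a_i\|^2\Big).$$
Each bracket is at most $\ell$, and the zero network has $G=0$. At a maximizer, both terms of the penalty are therefore $O(\ell)$. Write $\varphi(x)=F(x)-\mathbb EF$, and let $\bar\varphi_i$ be its average over the examples of class $i$.

**Step 1: lower bound.** Let $\omega$ maximize $\mathcal G$. If $\omega=0$, use the zero network. Otherwise sample $N$ neurons as in Lemma C.2, with total mass $\ell|\omega|$. Their directions are sub-Gaussian with norm $O(d^{-1/2})$. Since $N\ge d$, the standard net bound gives $\|A\|=O(\ell/d)$ with high probability. Fix a realization with this property and with $p_\#\nu/\ell\to\omega$.

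Let $\psi_i$ be the conditional mean of $\varphi(x)$ given class $i$. If that class has type $\rho$, use the logit
$$h_i(x)=\beta_\rho\,\psi_i^\top\varphi(x),\qquad\beta_\rho=\min(1/\lambda,1/\zeta_\rho),\qquad\zeta_\rho=\zeta_\rho(\omega).$$
Given the type, $\|\psi_i\|$, $\|\varphi(x_{il})\|$ and $\|\psi_i-\varphi(x_{il})\|$ are $O(\|A\|^{1/2})$-Lipschitz functions of $(z_i,\xi_{il})$. By the Poincaré inequality and polarization, both $\|\psi_i\|^2/\ell$ and $\psi_i^\top\varphi(x_{il})/\ell$ tend to $\zeta_\rho$ in $L^1$.

Given the classes $j\ne i$, each $h_j(x_{il})$ is centered and sub-Gaussian with parameter $C\|\psi_j\|\|A\|^{1/2}$. Concentration gives $\mathbb E\max_j\|\psi_j\|=O(\sqrt\ell)$. Hence $X_{il}=\max_{j\ne i}|h_j(x_{il})|$ has mean $O(\ell^{3/2}d^{-1/2})=o(\ell)$.

The bracket in $G$ is at least $\min(\ell,h_i(x_{il})-X_{il})-\log2$. So, with probability $1-o(1)$,
$$\max G/\ell\ge\mathbb E\Big[\beta_\rho\zeta_\rho-\frac\lambda2\beta_\rho^2\zeta_\rho\Big]-\frac\lambda2|\omega|-o(1)=\max\mathcal G-o(1).\tag{10}$$

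**Step 2: upper bound.** Take any maximizer of $G$, and let $\omega_d=p_\#\nu/\ell$. Write $\operatorname{avg}_\rho$ for an average over the classes, or the examples, of type $\rho$. The empirical type frequencies $\hat P$ converge to $P$. For class $i$ of type $\rho$, put
$$U_{il}=h_i(x_{il})-\operatorname{avg}_{j\text{ of type }\rho}h_j(x_{il})=\tilde a_i^\top\varphi(x_{il})+\tilde o_i .$$
Here $\tilde a_i=a_i-\operatorname{avg}_\rho a$ and $\operatorname{avg}_\rho\tilde o=0$. Restrict the sum over $j$ in $G$ to type $\rho$ and apply Jensen's inequality. This bounds the bracket by $\min(\ell,U_{il})+O(1)$.

Let $\chi_\rho^2=\operatorname{avg}_\rho\|a_i\|^2/\ell$. By Lemma B.1, $\operatorname{avg}_\rho\|\bar\varphi_i\|^2=\ell\zeta_\rho(\omega_d)+o(\ell)$. Cauchy–Schwarz gives
$$\operatorname{avg}_\rho U/\ell=\operatorname{avg}_\rho\tilde a_i^\top\bar\varphi_i/\ell\le\chi_\rho\sqrt{\zeta_\rho(\omega_d)}+o(1).\tag{11}$$
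Since $\Psi(\zeta)=\max_{\chi\ge0}[\min(1,\chi\sqrt\zeta)-\lambda\chi^2/2]$, we obtain
$$\begin{aligned}G/\ell&\le\sum_\rho\hat P(\rho)\Big[\operatorname{avg}_\rho\min(1,U/\ell)-\tfrac\lambda2\chi_\rho^2\Big]-\tfrac\lambda2|\omega_d|+o(1)\\&\le\mathbb E\Big[\min\big(1,\chi_\rho\sqrt{\zeta_\rho(\omega_d)}\big)-\tfrac\lambda2\chi_\rho^2\Big]-\tfrac\lambda2|\omega_d|+o(1)\ \le\ \mathcal G(\omega_d)+o(1).\end{aligned}\tag{12}$$
Together with (10) and compactness, this proves the first assertion. It also shows that the comparisons in (12) are asymptotically tight for each type.

**Step 3: no direction carries a constant share of the norm.** We work along data sets on which the preceding estimates hold, together with the applications of Lemma B.1 below for every integer $\Lambda$. A diagonal choice gives such events probability $1-o(1)$. Passing to a subsequence, assume that $\omega_d$ converges to a maximizer $\omega$. It suffices to prove $v^\top Av=o(\ell)$ uniformly over unit vectors $v\in V_b$, for each $b$.

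If $\int p_b\,d\omega=0$, this is immediate. Otherwise, the convex function in (3) attains its maximum at a point with $p_b>0$, and hence also at $e_b$. If every type with $\rho_b>0$ had $\zeta_\rho(\omega)\le\lambda$, equality at $e_b$ would read $\mathbb E\kappa(\rho_b)=\eta$, which is excluded. Fix a type with $\rho_b>0$ and $\zeta:=\zeta_\rho(\omega)>\lambda$.

For this $\zeta$, the maximum defining $\Psi$ is attained only at $\chi=\zeta^{-1/2}$. Tightness in (12), together with (11), gives
$$\chi_\rho^2\to1/\zeta,\qquad\operatorname{avg}_\rho\min(1,U/\ell)\to1,\qquad\operatorname{avg}_\rho U/\ell\to1.$$
Using $|U-\ell|=U+\ell-2\min(U,\ell)$ and expanding a square, we get
$$\operatorname{avg}_\rho|U-\ell|=o(\ell),\qquad\operatorname{avg}_\rho\|\tilde a_i-\bar\varphi_i/\zeta\|^2=o(\ell).$$
Subtracting its class average from $U_{il}$ removes $\tilde o_i$. Also $\operatorname{avg}_\rho\|\varphi(x_{il})\|^2=O(\ell)$ by Lemma B.1. Cauchy–Schwarz therefore yields
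$$\operatorname{avg}_\rho\big|\bar\varphi_i^\top(\varphi(x_{il})-\bar\varphi_i)\big|=o(\ell).$$

Let $[\,\cdot\,]_\Lambda$ denote clipping to $[-\Lambda,\Lambda]$. Multiply each term, without its absolute value, by $[v\cdot z_i]_\Lambda[v\cdot\xi_{il}]_\Lambda$. The average is still $o(\ell)$. Apply Lemma B.1 in $(w,v)$, and replace each class average by its conditional mean $f_w=\mathbb E[\varphi_w(x)\mid z]$, at a cost of $O(\Lambda^2m^{-1/2})$ per unit mass. This gives
$$\int\mathbb E\big[[v\cdot z]_\Lambda[v\cdot\xi]_\Lambda\,f_w\,(\varphi_w(x)-f_w)\big]\,d\nu=o(\ell).\tag{13}$$
By Cauchy–Schwarz, removing the clipping changes the integrand by a quantity that tends to zero as $\Lambda\to\infty$, uniformly in $w$, $v$ and $d$.

Write $f_w=f(y)$, where $y=\sum_{b'}\sqrt{\rho_{b'}}\,w_{b'}\cdot z_{b'}$ and $f$ is a Gaussian smoothing of $\sigma-(2\pi)^{-1/2}$. Integrating by parts in $\xi$ and then in $z$, the unclipped integrand equals
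$$\sqrt{\rho_b(1-\rho_b)}\;(w\cdot v)^2\;\mathbb E\big[f'(y)^2+f(y)f''(y)\big].$$
We have $\mathbb Ef'=\frac12$, $f\ge-(2\pi)^{-1/2}$, $f''\ge0$ and $\mathbb Ef''=(2\pi)^{-1/2}$. So the last expectation is at least $\frac14-\frac1{2\pi}>0$. Letting $d\to\infty$ and then $\Lambda\to\infty$ in (13) gives $v^\top Av=o(\ell)$. ∎

## E. Proofs of the Clustering Results

*Proof of Proposition 4.2.* Scale $W$ so that $|\nu|=1$, and write $D(x,y)=\|F(x)-F(y)\|^2$.

(a) We have
$$\mathbb ED(x,y_i)=2\kappa(1)\le1,\qquad\mathbb ED(x,x')=2\kappa(1)-2\int\kappa(\tau\cdot p)\,d\nu .$$
Since $\kappa(t)\ge t/4$, the square roots of these two means differ by at least $c\theta$. Each $\sqrt D$ is a $2\sqrt\varepsilon$-Lipschitz function of a standard Gaussian vector. It thus deviates from $(\mathbb ED)^{1/2}$ by more than $t$ with probability at most $Ce^{-ct^2/\varepsilon}$. Take $t$ to be a third of the difference and use a union bound.

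(b) Put $y_0=x'$. Obtain $\tilde x$ from $x$, and $\tilde y_0$ from $y_0$, by replacing the blocks in $S$ with fresh standard Gaussians. Then $\tilde x,y_0,\dots,y_M$ are i.i.d. Moreover, $\tilde y_0,y_1,\dots,y_M$ are i.i.d. and independent of $(x,\tilde x)$.

Let $\Gamma=F(x)-F(\tilde x)$, so that $\mathbb E\|\Gamma\|^2\le2\theta$. For $i\ge1$,
$$D(x,y_i)-D(x,y_0)=D(\tilde x,y_i)-D(\tilde x,y_0)-2\,\Gamma^\top\big(F(y_i)-F(y_0)\big).$$
Cauchy–Schwarz gives $\mathbb E|\Gamma^\top(F(\tilde y_0)-F(y_0))|\le2\theta$. Conditionally on $\Gamma$, the Poincaré inequality gives $\mathbb E|\Gamma^\top(F(y_i)-F(\tilde y_0))|\le2\sqrt{\varepsilon\theta}$. The last term in the display is therefore $o(d^{-1/2})$ in probability.

We next show that the distances from $\tilde x$ are separated at scale $d^{-1/2}$. Write $y_i=r\vartheta$ with $\|\vartheta\|=\sqrt d$. The radius $r$ is independent of $\vartheta$, tends to one, and has density at most $C\sqrt d$. Since $\varepsilon\to0$, concentration and homogeneity give, in probability,
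$$\|F(\vartheta)\|^2\to\tfrac12,\qquad F(\tilde x)^\top F(\vartheta)\to\tfrac1{2\pi}.$$
So, with probability $1-o(1)$ over $(\tilde x,\vartheta)$,
$$\partial_rD(\tilde x,r\vartheta)=2r\|F(\vartheta)\|^2-2F(\tilde x)^\top F(\vartheta)\ge0.1\qquad\text{for all }r\ge\tfrac12.$$
Conditioning on $(\tilde x,\vartheta,y_j)$ gives, for $i\ne j$ and every $s>0$,
$$\mathbb P\big(|D(\tilde x,y_i)-D(\tilde x,y_j)|\le sd^{-1/2}\big)\le Cs+o(1).$$
With probability $1-o(1)$, the points $x$ and $\tilde x$ therefore have the same unique nearest neighbor among $y_0,\dots,y_M$. By exchangeability, it is $y_0$ with probability $1/(M+1)+o(1)$. ∎

*Proof of Theorem 4.3.* (a) Theorem 3.2 gives $\varepsilon=O(d^{-3/4})$. If $S$ contains a kept block, then Theorem 3.2(a) and compactness of the set of maximizers give $\theta\ge c$. If $S$ is suppressed, Theorem 3.2(b) gives $\theta=O(d^{-3/4})$. Apply Proposition 4.2.

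(b) If a maximizer of $\mathcal G$ had $\zeta_\rho\le\lambda$, then (3) at each vertex would give $P(\rho)\kappa(\rho_b)\le\eta$, contrary to the hypothesis. Hence $\zeta_\rho>\lambda$. Since $\kappa(\rho\cdot p)\le\sum_{b\in S}p_b$ and $|\nu|=O(\log K)$, Theorem 3.4 gives $\theta\ge c$ and $\varepsilon\to0$. Apply Proposition 4.2(a). ∎

*Proof of Theorem 4.5.* The softmax claim is Theorem 4.3(b).

For the squared loss, $\eta_j=\max_bs_b\kappa_j(r_b)$, so $\eta_{k+1}<\eta<\eta_k$. Every $t_\alpha$ that involves two blocks vanishes. Therefore
$$g(p)=\sum_bg(p_be_b)\le\sum_bp_b\,g(e_b).$$
We have $g(e_b)\le\eta$ for all $b$. We also have $g(e_b)\le s_b\kappa_k(r_b)$, with equality if $u^*_{ke_b}=0$.

If $k_b=k$, then $s_b\kappa_k(r_b)>\eta$, so $u^*_{ke_b}>0$ and block $b$ is kept. If $k_b<k$, then $g(e_b)<\eta$ and $\eta-g(p)\ge p_b(\eta-g(e_b))$, so $\{b\}$ is suppressed. Apply Theorem 4.3(a). ∎

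*Proof of Corollary 4.6.* With a single domain, $k_1=k\ge1$. For the second claim, $\kappa_j(r_1)\le r_1^j$ and $\kappa_{j+1}(r_2)\ge cj^{-5/2}r_2^{j+2}$. Thus $s_2\kappa_{j+1}(r_2)\ge s_1\kappa_j(r_1)$ for all large $j$. Since $k_1\to\infty$ as $\eta\downarrow0$, we eventually have $k_2>k_1$. ∎

*Proof of Theorem 4.7.* Let $\omega_0$ maximize $\mathcal J$ among multiples of $\delta_{e_1}$. Its only nonzero coordinate $u=u_{ke_1}$ solves
$$c_kr_1^k/(1+u)^2+\kappa_{k+1}(r_1)=\eta.$$
Let $g_0$ be the marginal gain computed at $\omega_0$. For $p=(1-q,q)$, substitution gives
$$\eta-g_0(p)=\Big[\kappa_k(r_1)-\kappa_k\big(r_1-q(r_1-r_2)\big)\Big]-(\eta_k-\eta)\big[1-(1-q)^k\big].$$
If $\eta_k-\eta<\delta_k$, this is at least $(\delta_k-\eta_k+\eta)q$. By concavity, $\omega_0$ then maximizes $\mathcal J$, and $\{2\}$ is suppressed. If $\eta_k-\eta>\delta_k$, the expression is negative for some $q$. No maximizer is then supported on $e_1$, so block 2 is kept. Theorem 4.3(a) gives both limits.

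Put $\beta=1-r_2/r_1$. We claim that
$$\beta\,\kappa_k(r_1)\le\delta_k\le\beta\,r_1\kappa_k'(r_1)/k.\tag{14}$$
The upper bound is the limit $q\to0$. The lower bound follows from $\kappa_k(r_1(1-q\beta))\le(1-q\beta)^k\kappa_k(r_1)$ and the concavity inequality $1-(1-q\beta)^k\ge\beta(1-(1-q)^k)$. In particular, $\delta_k>0$.

The interval $(\eta_{k+1},\eta_k)$ has length $c_kr_1^k$. For even $k$, strict monotonicity of $jc_j$ gives
$$r_1\kappa_k'(r_1)/k<c_kr_1^k/(1-r_1^2).$$
If $r_2\ge r_1^3$, then $\beta\le1-r_1^2$. So (14) gives $\delta_k<c_kr_1^k$, which proves (a).

Along even $k$, dominated convergence gives $\kappa_k(r_1)/(c_kr_1^k)\to1/(1-r_1^2)$. If $r_2<r_1^3$, then $\beta>1-r_1^2$. So (14) gives $\delta_k>c_kr_1^k$ for all large $k$, which proves (b). ∎
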